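\documentclass[preprint, authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the limit theorem for the high-dimensional test of subsphericity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Virta (2021) showed that the classical subsphericity statistic is asymptotically normal in a Gaussian model with diverging spikes when $p/n \to 0$ and, under a growth condition, when $p/n \to \infty$. We give a short proof that needs no division into regimes. It combines an elementary trace inequality for the Gram matrix of the data with a martingale identity, and it does not assume the corresponding limit theorem for the test of sphericity. Apart from the divergence of the dimension and of the smallest spike $\lambda$, the argument only asks that $p/(n\lambda^2) \to 0$. It therefore also weakens the known condition for $p/n \to \infty$ and covers the proportional regime of Schott (2006), including $p/n \to 1$.
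\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A basic question in principal component analysis is how many components to keep. In the spiked model, the covariance matrix of $p$-variate normal data has $d$ large eigenvalues, which represent the signal, and $p-d$ equal ones, which represent the noise. A candidate value $k$ for $d$ can then be judged by the spread of the last $p-k$ eigenvalues of the sample covariance matrix $S_n$ of $n$ observations. Writing $\phi_j(\cdot)$ for the $j$th largest eigenvalue of a symmetric matrix, the test of subsphericity measures this spread by
\begin{align*}
T_{n,k} := (p-k)\,\frac{\sum_{j>k}\phi_j(S_n)^2}{\{\sum_{j>k}\phi_j(S_n)\}^2} - 1 .
\end{align*}
For $k=0$ this is the sphericity statistic of \cite{john1971}.

When $p$ is fixed, $n(p-d)T_{n,d}/2$ has a chi-squared limit. When $p=p_n\to\infty$, as we assume throughout, a normal limit takes its place. This was shown by \cite{schott2006} for $p_n$ proportional to $n$, and by \cite{virta2021} for $p_n$ and $n$ of different orders. Both proofs rest on eigenvalue inequalities involving inverses of Schur complements, and both import the limit theorem for the sphericity statistic from earlier work. The purpose of this note is to give a direct proof that needs neither.

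Section~\ref{sec:theory} states the theorem and explains the idea of the proof. Section~\ref{sec:power} records a by-product concerning the power of the test, and Section~\ref{sec:discussion} comments on what is left open. A comparison with the earlier argument is made in \ref{sec:comparison}, and the proofs are in \ref{sec:proofs}.

\section{Testing of subsphericity in high dimensions}\label{sec:theory}

We work in the model of \cite{virta2021}, in which $d$ and $\sigma^2>0$ do not depend on~$n$.

\begin{assumption}\label{assu:distribution}
The vectors $x_1,\ldots,x_n$ are independent with the common distribution $\mathcal{N}_{p_n}(\mu_n,\Sigma_n)$.
\end{assumption}

\begin{assumption}\label{assu:eigenvalues}
The $p_n-d$ smallest eigenvalues of $\Sigma_n$ equal $\sigma^2$, and the remaining ones, $\lambda_{n1}\ge\cdots\ge\lambda_{nd}>\sigma^2$, tend to infinity with $n$.
\end{assumption}

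The standardized test statistic is
\begin{align*}
g_{n,k} := (n-k-1)T_{n,k}-(p_n-k),
\end{align*}
and the known results on it are arranged by the limit $\gamma$ of $p_n/n$. In the absence of spikes, the convergence $g_{n,0}\rightsquigarrow\mathcal{N}(1,4)$ is due to \cite{ledoit2002} for $\gamma\in(0,\infty)$ and to \cite{birke2005} for $\gamma\in\{0,\infty\}$; see \cite{liyao2016} for non-Gaussian data. \cite{schott2006} obtained the same limit for $g_{n,d}$ when $\gamma\in(0,\infty)$, although, as \cite{virta2021} points out, the argument does not apply to $\gamma=1$. The main result of \citet[Theorem~1]{virta2021} gives this limit if either
\begin{enumerate}
\item[i)] $p_n/n\to0$, or
\item[ii)] $p_n/n\to\infty$ and $p_n/(n\sqrt{\lambda_{nd}})\to0$.
\end{enumerate}
Since $\lambda_{nd}\to\infty$, each of i), ii) and $\gamma\in(0,\infty)$ implies the condition of the following theorem, which thus contains all three cases.

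\begin{theorem}\label{theo:main}
Let Assumptions \ref{assu:distribution} and \ref{assu:eigenvalues} hold. If $p_n\to\infty$ and $p_n/(n\lambda_{nd}^2)\to0$ as $n\to\infty$, then
\begin{align*}
(n-d-1)T_{n,d}-(p_n-d)\rightsquigarrow\mathcal{N}(1,4).
\end{align*}
\end{theorem}

Like \cite{schott2006} and \cite{virta2021}, we compare the small eigenvalues of $S_n$ with those of a Wishart matrix of pure noise. The simplification comes from making the comparison in the Gram matrix of the data. After a rotation, the noise matrix is a principal \emph{submatrix} of the Gram matrix, whereas in $S_n$ it is a Schur complement. By interlacing, all errors in the comparison have the same sign, so it suffices to bound their sum, and this is done by completing a square (Lemma~\ref{lem:trace}). No matrix is inverted, and so it is irrelevant which of $n$ and $p_n$ is the larger.

For pure noise, the statistic is essentially the squared norm of a random walk in the space of traceless matrices. The martingale part of this squared norm has conditional variances given by the squared norm itself. One identity therefore both decomposes the statistic and verifies the conditions of the martingale central limit theorem (Lemma~\ref{lem:noise}).

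\section{Power and dimension estimation}\label{sec:power}

The eigenvalue gap that drives the proof of Theorem~\ref{theo:main} also shows, in a few more lines, that values $k<d$ are rejected.

\begin{theorem}\label{theo:power}
Let Assumptions \ref{assu:distribution} and \ref{assu:eigenvalues} hold. If $p_n\to\infty$ and $p_n/\lambda_{nd}^2\to0$ as $n\to\infty$, then $g_{n,k}/n\to\infty$ in probability for every $k=0,\ldots,d-1$.
\end{theorem}

This contains Theorem~2 of \cite{virta2021}, both of whose sets of conditions imply $p_n/\lambda_{nd}^2\to0$. As in Corollary~1 there, the two theorems together yield an estimator of the dimension. If $c_n\to\infty$ and $c_n=\mathcal{O}(n)$, then, under the conditions of Theorem~\ref{theo:power}, the smallest $k$ with $g_{n,k}\le c_n$ equals $d$ with probability tending to one.

\section{Discussion}\label{sec:discussion}

On the basis of simulations, \cite{virta2021} suggested that the test might extend beyond condition ii), and noted that this would call for another method of proof. Theorem~\ref{theo:main} provides such an extension: when $p_n/n\to\infty$, the weakest spike has to dominate only $(p_n/n)^{1/2}$ in place of $(p_n/n)^2$. The rate $(p_n/n)^{1/2}$ agrees with the threshold $1+\sqrt{\gamma}$ at which a spike separates from unit noise in the proportional regime \citep{baik2006}.

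We have not proved that the new condition is necessary. There is numerical evidence in that direction, however. Setting~4 of \cite{virta2021} has $p_n=n^{3/2}$ and $\lambda_{nd}=n^{1/4}$, so that $p_n/(n\lambda_{nd}^2)=1$, and it is the one setting in that study where the statistic showed a clear and persistent shift in location.

Normality remains essential to our argument, most visibly in the rotation that isolates the noise block.

\appendix

\section{Discussion of the proof in \cite{virta2021}}\label{sec:comparison}

The only earlier proof of cases i) and ii) that we know of is the original one. It takes the limit law for pure noise, along with moment formulas, from \cite{birke2005}. It transfers this law to $S_n$ through Theorem~3 of \cite{schott2006} when $p_n<n$, and through Corollary~3 of the same paper, a version for singular matrices, when $p_n>n$. Applying these inequalities requires control of two Schur complements and their inverses. This is obtained, separately in each regime, from the results of \cite{karoui2003} on the largest Wishart eigenvalue, a tail bound for the smallest one, and a lemma on Gaussian moments of order eight.

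Of these ingredients we keep the comparison matrix, which goes back to \cite{schott2006}, and the standard tail bound, stated as (F2) below. Indeed, in the notation of \ref{sec:proofs}, $BB'/(n-1)$ is the Schur complement of the signal block in $S_n$. All the others are replaced by Lemmas \ref{lem:trace} and \ref{lem:noise}, which are proved in full.

The individual devices have precedents. Passing to the Gram matrix is customary when $p_n$ exceeds $n$, see, e.g., \cite{jung2009,liyao2016}. Lemma~\ref{lem:trace} is a trace form of the quadratic residual bounds of numerical linear algebra, see \cite{mathias1998,lili2005}. The statement of Lemma~\ref{lem:noise} is the theorem of \cite{ledoit2002} and \cite{birke2005}, and martingale methods have been applied to related statistics by \cite{schott2005,chen2010,paindaveine2016}.

\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|$ for the Frobenius norm and call a matrix \emph{standard Gaussian} if its entries are independent $\mathcal{N}(0,1)$ variables. Besides Cauchy's interlacing theorem and Weyl's inequalities, we use two textbook facts.

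\begin{enumerate}
\item[(F1)] If, for each $n$, the variables $\xi_{nj}$ form a finite martingale difference sequence for a filtration $(\mathcal{F}_{nj})_j$, and if $\sum_j\E(\xi_{nj}^2\mid\mathcal{F}_{n,j-1})\to_p1$ and $\sum_j\E(\xi_{nj}^4)\to0$, then $\sum_j\xi_{nj}\rightsquigarrow\mathcal{N}(0,1)$. This is Theorem~35.12 of \cite{billingsley1995} with Lyapunov's condition in place of Lindeberg's.
\item[(F2)] Let $a\ge b$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, all $b$ singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+u$ of $\sqrt a$. See Theorem~II.13 of \cite{davidson2001} or Corollary~5.35 of \cite{vershynin2012}.
\end{enumerate}

Two lemmas prepare the proof of Theorem~\ref{theo:main}. The first one is deterministic.

\begin{lemma}\label{lem:trace}
Consider a symmetric matrix
\begin{align*}
M=\begin{pmatrix}K&C\\C'&H\end{pmatrix},
\end{align*}
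where $K$ is $d\times d$, $H$ is $N\times N$ and $t:=\phi_d(K)-\phi_1(H)>0$. Then the numbers $\delta_j:=\phi_j(H)-\phi_{d+j}(M)$, $j=1,\ldots,N$, are non-negative and their sum is at most $\|C\|^2/t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Interlacing gives $\delta_j\ge0$. Completing the square,
\begin{align*}
M=\begin{pmatrix}K-tI_d&0\\0&H-C'C/t\end{pmatrix}
+\frac1t\begin{pmatrix}tI_d\\C'\end{pmatrix}\begin{pmatrix}tI_d&C\end{pmatrix}.
\end{align*}
The eigenvalues of $K-tI_d$ are at least $\phi_1(H)$ and those of $H-C'C/t$ are at most $\phi_1(H)$. Hence the $(d+j)$th eigenvalue of the first summand is $\phi_j(H-C'C/t)$. The second summand is positive semi-definite, so $\phi_{d+j}(M)\ge\phi_j(H-C'C/t)$. Summing over $j$ gives $\sum_j\phi_{d+j}(M)\ge\tr(H)-\|C\|^2/t$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $H=B'B$, where $B$ is an $r\times N$ standard Gaussian matrix. If $N,r\to\infty$, at any relative rate, then
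\begin{align*}
J:=Nr\,\frac{\tr(H^2)}{\tr(H)^2}-N-r\rightsquigarrow\mathcal{N}(1,4).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $z_1,\ldots,z_N$ be the columns of $B$, let $\mathcal{F}_j$ be generated by the first $j$ of them, and put
\begin{align*}
w_j:=z_j'z_j\sim\chi^2_r,\qquad Y_j:=\sum_{i\le j}\Big(z_iz_i'-\frac{w_i}{r}I_r\Big),\qquad D_j:=z_j'Y_{j-1}z_j,
\end{align*}
with $Y_0=0$. Each $Y_j$ has trace zero, so expanding the square one term at a time gives
\begin{align}\label{eq:walk}
\|Y_j\|^2=\frac{r-1}{r}\sum_{i\le j}w_i^2+2\sum_{i\le j}D_i .
\end{align}
Given $\mathcal{F}_{j-1}$, the variable $D_j$ is distributed as $\sum_k\phi_k(Y_{j-1})(\zeta_k^2-1)$ with independent standard normal $\zeta_k$, again because the trace is zero. The second and fourth moments of $\zeta_k^2-1$ are $2$ and $60$, whence
\begin{gather*}
\E(D_j\mid\mathcal{F}_{j-1})=0,\qquad \E(D_j^2\mid\mathcal{F}_{j-1})=2\|Y_{j-1}\|^2,\\
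\E(D_j^4\mid\mathcal{F}_{j-1})\le60\|Y_{j-1}\|^4 .
\end{gather*}
Since $\E(w_1^2)=r(r+2)$ and $\mathrm{Var}(w_1^2)=8r(r+2)(r+3)$, identity \eqref{eq:walk} yields first $\E\|Y_j\|^2=j(r-1)(r+2)$ and then
\begin{align*}
\mathrm{Var}(\|Y_j\|^2)\le2N\,\mathrm{Var}(w_1^2)+8\sum_{i\le N}\E(D_i^2)=\mathcal{O}(Nr^3+N^2r^2)=o(N^2r^4).
\end{align*}
Thus $\|Y_j\|^2/(Nr^2)-j/N\to0$ in $L^2$, uniformly in $j\le N$. Consequently,
\begin{align*}
\sum_{j\le N}\frac{\E(D_j^2\mid\mathcal{F}_{j-1})}{(Nr)^2}=\frac2N\sum_{j\le N}\frac{\|Y_{j-1}\|^2}{Nr^2}\to_p1,
\qquad
\sum_{j\le N}\frac{\E(D_j^4)}{(Nr)^4}=\mathcal{O}\Big(\frac1N\Big),
\end{align*}
and (F1) shows that $U:=\sum_{j\le N}D_j/(Nr)\rightsquigarrow\mathcal{N}(0,1)$.

Let $\bar w$ and $v:=N^{-1}\sum_jw_j^2-\bar w^2$ be the sample mean and variance of the $w_j$. The independent variables $(w_j-r)/\sqrt r$ have mean $0$, variance $2$ and fourth moment at most $60$, so $\bar w/r\to_p1$ and $v/r\to_p2$ by Chebyshev's inequality. Finally, $\tr(H)=N\bar w$ and $\tr(H^2)=\|BB'\|^2=\|Y_N\|^2+\tr(H)^2/r$. Using \eqref{eq:walk} with $j=N$, we obtain
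\begin{align*}
J=\frac{r\|Y_N\|^2}{N\bar w^2}-r=-1+\frac{(r-1)v}{\bar w^2}+\frac{2r^2}{\bar w^2}\,U=1+2U+o_p(1),
\end{align*}
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The statistic is invariant under rotating and rescaling the data, so we may take $\sigma^2=1$ and $\Sigma_n=\mathrm{diag}(\Lambda,I_{p_n-d})$ with $\Lambda=\mathrm{diag}(\lambda_{n1},\ldots,\lambda_{nd})$. Put $N:=n-d-1$ and $r:=p_n-d$. As usual, $(n-1)S_n=XX'$, where the $n-1$ columns of $X$ are independent $\mathcal{N}_{p_n}(0,\Sigma_n)$ vectors. If $d=0$, the claim is Lemma~\ref{lem:noise}, so let $d\ge1$. With $\lambda:=\lambda_{nd}$, our hypotheses read
\begin{align}\label{eq:hyp}
N,r,\lambda\to\infty,\qquad \sqrt{r/N}=o(\lambda).
\end{align}

\emph{The Gram matrix.} The first $d$ rows of $X$ form $\Lambda^{1/2}Z$, where $Z$ is standard Gaussian. Multiply $X$ from the right by an orthogonal matrix, built from $Z$ alone by Gram--Schmidt, whose last $N$ columns are orthogonal to the rows of $Z$. This does not change $XX'$. The last $r$ rows of $X$ are independent of $Z$, so they remain standard Gaussian. We may therefore assume that
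\begin{align*}
X=\begin{pmatrix}L&0\\A&B\end{pmatrix},\qquad
M:=X'X=\begin{pmatrix}L'L+A'A&A'B\\B'A&B'B\end{pmatrix}=:\begin{pmatrix}K&C\\C'&H\end{pmatrix},
\end{align*}
where $L$ is $d\times d$ with $LL'=\Lambda^{1/2}ZZ'\Lambda^{1/2}$, and $A$ and $B$ are independent standard Gaussian matrices of sizes $r\times d$ and $r\times N$. Define $h,y\in\mathbb{R}^N$ by $h_j:=\phi_j(H)$ and $y_j:=\phi_{d+j}(M)$, and set $\delta:=h-y$, $\Delta:=\sum_j\delta_j$ and $\tau:=\tr(H)$. As $XX'$ and $M$ have the same non-zero eigenvalues,
\begin{align}\label{eq:Q}
g_{n,d}=\frac{Q(y)}{(\tau-\Delta)^2},\quad\text{where}\quad Q(x):=Nr\sum_jx_j^2-(N+r)\Big(\sum_jx_j\Big)^2 .
\end{align}
The statistic of Lemma~\ref{lem:noise} is $J=Q(h)/\tau^2$, and we show that $g_{n,d}=J+o_p(1)$.

\emph{Comparing the eigenvalues.} Apply (F2) to $B$ or $B'$ with $a=\max(N,r)$, $b=\min(N,r)$ and $u=\sqrt b$. If $|s-\sqrt a|\le2\sqrt b$, then $|s^2-a-b|\le9\sqrt{ab}$. Together with $\tau\sim\chi^2_{Nr}$, this gives
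\begin{align}\label{eq:noise}
\max_{j:\,h_j>0}|h_j-N-r|=\mathcal{O}_p(\sqrt{Nr}),\qquad \tau-Nr=\mathcal{O}_p(\sqrt{Nr}).
\end{align}
Since $d$ is fixed, $ZZ'/N\to_pI_d$ and $A'A=rI_d+\mathcal{O}_p(\sqrt r)$. Moreover, $\phi_d(L'L)=\phi_d(LL')\ge\lambda\phi_d(ZZ')$. Hence the gap $t=\phi_d(K)-\phi_1(H)$ satisfies
\begin{align}\label{eq:gap}
\begin{split}
t&\ge\lambda\phi_d(ZZ')+\phi_d(A'A)-h_1\\
&=N\lambda\{1+o_p(1)\}-N+\mathcal{O}_p(\sqrt{Nr})=N\lambda\{1+o_p(1)\},
\end{split}
\end{align}
the last step by \eqref{eq:hyp}. In particular, Lemma~\ref{lem:trace} applies with probability tending to one. As $\E\|C\|^2=dNr$, the lemma and \eqref{eq:hyp} give
\begin{align}\label{eq:Delta}
\Delta=\mathcal{O}_p(r/\lambda)=o_p(\sqrt{Nr}).
\end{align}

\emph{Comparing the statistics.} Expanding the quadratic form $Q$ at $y=h-\delta$ gives
\begin{align*}
Q(y)-Q(h)=Q(\delta)-2\sum_j\delta_j\big\{Nr(h_j-N-r)-(N+r)(\tau-Nr)\big\}.
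\end{align*}
We have $0\le\delta_j\le h_j$, by interlacing and because $y_j\ge0$, so only indices with $h_j>0$ contribute to the sum. For large $n$ we also have $N+r\le Nr$. Hence $|Q(\delta)|\le Nr\Delta^2$ and, by \eqref{eq:noise}, the expression in braces is $\mathcal{O}_p\{(Nr)^{3/2}\}$ uniformly over the contributing indices. It follows from \eqref{eq:Delta} that $Q(y)-Q(h)=o_p(N^2r^2)=o_p(\tau^2)$ and that $\Delta/\tau\to_p0$. Therefore, by \eqref{eq:Q},
\begin{align*}
g_{n,d}=\frac{J+o_p(1)}{(1-\Delta/\tau)^2}\rightsquigarrow\mathcal{N}(1,4),
\end{align*}
using Lemma~\ref{lem:noise} and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:power}]
The hypotheses imply \eqref{eq:hyp}, so we keep the notation and the estimates of the previous proof and work on the event $t>0$. Let $q:=\min(n-1,p_n)-k$, let $e_j:=\phi_{k+j}(M)$ for $j=1,\ldots,q$, and let $\bar e$ be the mean of the $e_j$. All later eigenvalues of $M$ vanish, and so
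\begin{align*}
g_{n,k}=(n-k-1)(p_n-k)\,\frac{\sum_j(e_j-\bar e)^2}{(\sum_je_j)^2}-q .
\end{align*}
Put $\rho:=\phi_{k+1}(M)-\phi_{d+1}(M)$. Interlacing gives $\rho\ge t$. Since $\rho$ is the difference of two of the $e_j$, we have $\sum_j(e_j-\bar e)^2\ge\rho^2/2$. Also, $\sum_je_j\le d(\rho+y_1)+\tau\le d\rho+(d+1)\tau$. Hence
\begin{align*}
\frac{g_{n,k}}{n}\ge\frac{N}{2n}\left\{\frac{d}{\sqrt r}+\frac{(d+1)\tau}{t\sqrt r}\right\}^{-2}-1 .
\end{align*}
By \eqref{eq:noise} and \eqref{eq:gap}, $\tau/(t\sqrt r)=\mathcal{O}_p(\sqrt r/\lambda)=o_p(1)$, so the right-hand side tends to infinity in probability.
\end{proof}

\end{document}
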